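# Matching the Directional Oracle in Normal Hidden Markov Data Streams with Separated Shifts: Three Regimes and the Exponent 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Kang, Xiang and Qiu (2024) found the oracle rule that minimizes the expected number of false discoveries among $m$ data streams under separate limits on missed positive and missed negative shifts. They also showed that a data-driven rule matches it up to $o(1)$. We study how small this error can be made. We assume standard normal noise, shifts of size at least $b>0$, a stationary three-state chain with transition probabilities bounded below, and levels that are feasible and nontrivial with a margin. The minimax error over the shift densities, locally in the unknown transition matrix, has three regimes. Near an invertible matrix it is at most $m^{-1/2}(\log m)^5$, up to a constant. Near a matrix under which neighboring streams carry no information about the sign of a shift, it is $\exp\{-(b+o(1))(\log m)^{1/2}\}$. Near every other singular matrix it is

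$$\exp\Big\{-\Big(\sqrt{8b/(3\pi)}+o(1)\Big)(\log m)^{3/4}\Big\}.$$

One procedure attains all three bounds without knowing the regime, and it satisfies both constraints exactly for all large $m$.

**Keywords:** deconvolution, fault classification, hidden Markov models, minimax lower bound, missed discovery rate, singular transition matrix.

## 1 Introduction

After a control chart signals, the engineer must decide which data streams have shifted and in which direction. Li et al. (2020) treated this as a multiple testing problem with a constraint on the missed discovery rate. Xiang et al. (2021) added the direction of the shift, and He et al. (2023) modeled clustered faults by a hidden Markov model (HMM), in the spirit of Sun and Cai (2009). He et al. (2024) then imposed one constraint for each direction. Their data-driven rule estimates the shift densities by deconvolving the marginal distribution of the observations. Under regularity conditions, it matches the oracle asymptotically. This leaves open how closely any rule can match the oracle, and whether dependence between streams helps.

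The theory of nonparametric HMMs gives part of the answer. An invertible transition matrix permits identification and estimation of the emission densities (Gassiat et al. 2016; De Castro et al. 2016). Abraham et al. (2022) used this for multiple testing with two states. Abraham et al. (2023, 2025) described how estimation deteriorates as a two-state model approaches independence, and Pham et al. (2026) treated Gaussian emissions with nearly coincident centers. For independent observations, Cai and Jin (2010) obtained logarithmic minimax rates for the non-null proportion. With two states, a singular transition matrix means independence. The directional problem has three states, so its transition matrix can be singular while the streams are dependent. To our knowledge, no minimax rates are available for that case.

In this article, we classify all transition matrices with positive entries, under normal noise and a minimum shift size. The main result concerns matrices of rank two for which neighbors carry sign information. The dependence then separates positive shifts from negative ones, but it cannot separate a shift distribution from a small admixture of in-control streams. Only the one-sided support of the shifts resolves this ambiguity. We show that the resulting error has exponent $(\log m)^{3/4}$, and we find the constant in the exponent.

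The closest precedent for this exponent is Carpentier et al. (2021). They estimated the smallest mean among $n$ independent normal observations, at rate $(\log n)^{-3/2}$ when a fixed fraction is contaminated. Their Chebyshev test functions have the same scaling as ours. The sharp constant requires a different construction, which adapts the spectral factorization of classical prediction theory (Dym and McKean 1976). The fact that different chains can generate the same observed process goes back at least to Gilbert (1959). Our argument for invertible matrices is a version of the spectral method (Anandkumar et al. 2012).

Section 2 formulates the problem and states the results. Section 3 gives examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Main Results

Subsection 2.1 defines the error of a rule relative to the oracle. Subsection 2.2 gives the minimax rates, and Subsection 2.3 describes a procedure that attains them.

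### 2.1 Problem Formulation

Let $\theta_1,\dots,\theta_m$ be a stationary Markov chain on $\{0,1,-1\}$, with transition matrix $\mathcal T=(a_{kl})$ and stationary probabilities $\pi_k$. Given the chain, the shifts $\mu_i$ are independent. We have $\mu_i=0$ if $\theta_i=0$, and $\mu_i$ has density $h_k$ if $\theta_i=k=\pm1$. We observe

$$X_i=\mu_i+Z_i,\qquad i=1,\dots,m,$$

where the $Z_i$ are independent $N(0,1)$ variables, independent of the states and shifts. This is the stationary version of the normal model of He et al. (2024), with the sample means scaled to unit variance.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Put $f_0=\phi$, $f_{\pm1}=h_{\pm1}*\phi$ and $\vartheta=(\mathcal T,h_1,h_{-1})$.

A rule $d$, possibly randomized, assigns $d_i\in\{0,\pm1\}$ to each stream. Its directional missed discovery rates and expected number of false discoveries are

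$$\mathrm{mMDR}_k(d)=\frac1m\sum_{i=1}^mP(d_i\ne k\mid\theta_i=k),\quad k=\pm1,\qquad \mathrm{EFD}(d)=\sum_{i=1}^mP(\theta_i=0,\ d_i\neq0).$$

Fix $\alpha_{\pm1}\in(0,1)$. The oracle value $\mathrm{EFD}^*$ is the infimum of $\mathrm{EFD}(d)$ subject to $\mathrm{mMDR}_k(d)\le\alpha_k$ for $k=\pm1$, with $\vartheta$ known. We measure the error of a rule by

$$\ell(d,\vartheta)=\max\Big\{0,\ \mathrm{mMDR}_1(d)-\alpha_1,\ \mathrm{mMDR}_{-1}(d)-\alpha_{-1},\ \frac{\mathrm{EFD}(d)}{\mathrm{EFD}^*}-1\Big\}.$$

Theorem 2 of He et al. (2024) gives $\ell=o(1)$ for their rule, under their conditions.

Fix $0<b<B$ and $\eta>0$. Let $\Theta$ be the set of all $\vartheta$ satisfying the following conditions.

* **(A1)** Every entry of $\mathcal T$ is at least $\eta$.
* **(A2)** The density $h_k$ is supported on $\{\mu:k\mu\ge b\}$, for $k=\pm1$.
* **(A3)** For $k=\pm1$, $\ \int\Phi(-|\mu|)h_k(\mu)\,d\mu\le\alpha_k-\eta$ and $\int_{|\mu|\le B}h_k(\mu)\,d\mu\ge\alpha_k+\eta$.

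A minimum shift size as in (A2) also appears in the simulations of He et al. (2024). The first inequality in (A3) says that the *sign rule* $d_i=\mathrm{sign}(X_i)$ is feasible with a margin. The second says that a feasible rule must detect some shifts of moderate size. We assume throughout that some pair $(h_1^\circ,h_{-1}^\circ)$ satisfies (A2), and satisfies (A3) strictly. This holds when $B$ is large and $\eta$ is small.

Let $\Theta(\mathcal T^\circ,\rho)$ consist of those $\vartheta\in\Theta$ whose transition matrix is within $\rho$ of $\mathcal T^\circ$ in every entry. The local minimax error is

$$\mathcal R_m=\inf_d\ \sup_{\vartheta\in\Theta(\mathcal T^\circ,\rho)}\ell(d,\vartheta).$$

### 2.2 The Cost of Matching the Oracle

Call a positive transition matrix *sign-blind* if the arrays $(a_{j,1}a_{1,l})_{j,l}$ and $(a_{j,-1}a_{-1,l})_{j,l}$ are proportional. Equivalently, rows $1$ and $-1$ are equal, and columns $1$ and $-1$ are proportional. This means that, once a stream is known to have shifted, the other states say nothing about its direction. Sign-blind matrices are singular, and they include all positive transition matrices of rank one. Put

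$$\kappa=\sqrt{8b/(3\pi)}.$$

**Theorem 1.** *Let all entries of the transition matrix $\mathcal T^\circ$ exceed $\eta$. For every sufficiently small fixed $\rho>0$, the following hold as $m\to\infty$.*

1. *If $\mathcal T^\circ$ is invertible, then $\mathcal R_m=O\{m^{-1/2}(\log m)^5\}$.*

2. *If $\mathcal T^\circ$ is singular and not sign-blind, then*
$$\log\mathcal R_m=-\kappa(\log m)^{3/4}+O\{(\log m)^{1/2}\}.$$

3. *If $\mathcal T^\circ$ is sign-blind, then*
$$\log\mathcal R_m=-b(\log m)^{1/2}+O\{(\log m)^{1/4}\}.$$

We refer to these as cases 1, 2 and 3. In particular, a polynomial rate is possible near $\mathcal T^\circ$ if and only if $\mathcal T^\circ$ is invertible. The lower bounds cover all rules, including rules that exceed the nominal levels in order to save false discoveries.

### 2.3 The Data-Driven Procedure

The procedure uses moments of three consecutive observations. Put

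$$R=\log m,\qquad L=\lceil R^2\rceil,\qquad \delta=R/\sqrt m .$$

Fix $K_0>0$ with $\Phi(b-K_0)\ge3\Phi(-K_0)$, and write $\mathrm{sinc}(x)=\sin(x)/x$. Let $\mathcal A_0$ consist of the following functions of $z$:

$$1,\qquad I(\pm z>K_0),\qquad I(\pm z>R),\qquad \mathrm{sinc}\{R(z-x)\}\ \text{ for }x\in m^{-1}\mathbb Z\cap[-R,R].$$

We enlarge $\mathcal A_0$ to a family $\mathcal A$ using the explicit constructions in the Appendix, with $\tau=\sqrt{\log m}$. We add the two functions $\psi$ of Lemma 2 and their reflections. We also add the functions $\psi^{[\pm1]}$ of Lemma 4 for each $\psi\in\mathcal A_0$. Each added function is divided by its stated supremum bound. Thus $\mathcal A$ has $O(m\log m)$ members, all bounded by one.

A *window rule* is a randomized decision for stream $i$ based on $X_{i-L},\dots,X_{i+L}$, each clipped to $[-R,R]$. By stationarity, its error probabilities do not depend on $i$.

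**The Data-Driven Procedure**

1. Split the streams into two consecutive halves. In each half, average $\psi_1(X_{i-1})\psi_2(X_i)\psi_3(X_{i+1})$ for every $\psi_1,\psi_2,\psi_3\in\mathcal A$. Round the averages to multiples of $1/m$.

2. For each half, let $\mathcal C$ be the set of $\vartheta'\in\Theta$ under which all the corresponding expectations are within $\delta$ of these averages.

3. Consider the window rules whose two miss probabilities are at most $\alpha_{\pm1}-2/m$ throughout $\mathcal C$. Choose one that minimizes, to within $1/m$, the largest false discovery probability over $\mathcal C$. If $\mathcal C$ is empty, choose the sign rule.

4. Apply the rule chosen from each half to the streams of the other half that are more than $2L$ positions from both of its ends. Use the sign rule for the remaining streams.

For large $m$, the sign rule is always a candidate in Step 3. The rounded averages take finitely many values, so the resulting rule $\widehat d$ is measurable. It depends on $(b,B,\eta,\alpha_{\pm1})$, but not on $\mathcal T^\circ$ or $\rho$.

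**Theorem 2.** *There is an $m_0$ such that $\mathrm{mMDR}_k(\widehat d)\le\alpha_k$ for $k=\pm1$, all $m\ge m_0$ and all $\vartheta\in\Theta$. In each case of Theorem 1, the supremum of $\ell(\widehat d,\vartheta)$ over $\Theta(\mathcal T^\circ,\rho)$ satisfies the stated upper bound. The upper bound of case 3 holds uniformly over all of $\Theta$.*

The next result shows that the slow rate in case 2 requires the transition matrix to be unknown.

**Proposition 1.** *In case 2, suppose that $\mathcal T=\mathcal T^\circ$ is known. The procedure with $\Theta(\mathcal T^\circ,0)$ in place of $\Theta$ has error $O\{m^{-1/2}(\log m)^5\}$, uniformly over $\Theta(\mathcal T^\circ,0)$.*

## 3 Examples

Order the states as $0,1,-1$. For $|s|+|t|<1/4-\eta$, let

$$\mathcal T^\circ=\begin{pmatrix}\frac12+2s&\frac14-s&\frac14-s\\[2pt] \frac12-2s&\frac14+s+t&\frac14+s-t\\[2pt] \frac12-2s&\frac14+s-t&\frac14+s+t\end{pmatrix}.$$

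Here $s$ measures the clustering of faults, and $t$ measures the persistence of their direction. The determinant is $8st$.

| Parameters | Case | Local minimax error |
|---|---|---|
| $s\ne0,\ t\ne0$ | 1 | at most $m^{-1/2+o(1)}$ |
| $s=0,\ t\ne0$ | 2 | $\exp\{-(\kappa+o(1))(\log m)^{3/4}\}$ |
| $t=0$ | 3 | $\exp\{-(b+o(1))(\log m)^{1/2}\}$ |

The stationary distribution is $(1/2,1/4,1/4)$ for all $s$ and $t$. The marginal deconvolution problem is therefore the same in all three rows. Rank alone does not determine the rate either, since the matrices with $s\neq0$ and $t=0$ also have rank two.

Case 2 also contains every positive matrix whose row $-1$ equals row $0$ but differs from row $1$. This describes a process in which only positive shifts affect the next stream.

## 4 Concluding Remarks

Under (A1)–(A3), we have determined the leading term of the logarithm of the minimax error near every singular transition matrix with entries above $\eta$. For invertible matrices we prove only an upper bound, and we do not claim that the power $1/2$ is optimal. We also do not describe the transitions between regimes when $\mathcal T^\circ$ varies with $m$. This question has practical interest: the matrix that He et al. (2024) fitted to the Bosch data has determinant about $-0.011$, with $m=968$.

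Our least favorable densities have polynomial tails and vary with $m$, so further tail or smoothness restrictions may change the rates. Finally, Step 3 of the procedure establishes what is statistically attainable. We have not given an efficient algorithm for it.

## Appendix: Technical Proofs

Positive constants $c,C$ may change from line to line and depend only on the fixed quantities in Section 2. Both $m$ and $\tau$ are taken sufficiently large. We write $\delta_x$ for a unit point mass, and

$$\widehat g(t)=\int e^{itx}g(x)\,dx,\qquad \|g\|_*^2=\int(1+x^2)g(x)^2dx.$$

We repeatedly use

$$\|g\|_1\le\sqrt\pi\,\|g\|_*,\qquad 2\pi\|g\|_*^2=\|\widehat g\|_2^2+\|\widehat g\,'\|_2^2.\tag{1}$$

### A.1 Four Analytic Lemmas

Let $w(t)=(\tau^2-t^2)_+/2$. Define $u(x)=0$ for $x<0$, and

$$u(x)=\frac1\pi\int w(t)\cos(tx)\,dt=\frac{2(\sin\tau x-\tau x\cos\tau x)}{\pi x^3},\qquad x>0.$$

Then $u$ is integrable, $\mathrm{Re}\,\widehat u=w$ and $\|u\|_*\le C\tau^3$. Moreover,

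$$|u|\le A:=\frac{2\tau^3}{3\pi},\qquad 2\sqrt{Ab}=\kappa\tau^{3/2}.$$

For a bounded integrable $v$ supported on $[0,\infty)$, put $r_v=\sum_{j\ge1}v^{*j}/j!$. This function lies in $L^1\cap L^2$ and is supported on $[0,\infty)$. Since $|v^{*j}(x)|\le\|v\|_\infty^jx^{j-1}/(j-1)!$, we have

$$1+\widehat{r_v}=e^{\widehat v},\qquad |r_v(x)|\le\|v\|_\infty\exp\big(2\sqrt{\|v\|_\infty x}\big).\tag{2}$$

The first lemma shows how well a signed density on $[b,\infty)$ can imitate a zero shift. The second supplies a matching test function.

**Lemma 1.** *Let $E=C\tau^6\exp(\kappa\tau^{3/2})$. There is a real function $g$ supported on $[b,\infty)$ such that*

$$\int g=1,\qquad\|g\|_1\le E,\qquad\|g*\phi-\phi\|_*\le Ee^{-\tau^2/2}.$$

*Proof.* Let $p=r_uI_{[0,b]}$ and $g_0=(\delta_0+r_{-u})*(r_u-p)$. Then $g_0$ is supported on $[b,\infty)$, and

$$1-\widehat{g_0}=e^{-\widehat u}(1+\widehat p).$$

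By (2), $1+\|p\|_1+\|p\|_*\le N:=C\tau^3\exp(\kappa\tau^{3/2})$. Since $\mathrm{Re}\,\widehat u\ge0$,

$$|\widehat{g_0}|\le|\widehat u|+|\widehat p|,\qquad |\widehat{g_0}{}'|\le e^{-w}\big(N|\widehat u\,'|+|\widehat p\,'|\big),\qquad |1-\widehat{g_0}|\le Ne^{-w}.$$

The first two bounds and (1) give $\|g_0\|_1\le C\tau^3N$. We also have $e^{-w(t)-t^2/2}=e^{-\max(\tau^2,t^2)/2}$, so the last two bounds give

$$\|g_0*\phi-\phi\|_*\le C\tau^3Ne^{-\tau^2/2}.$$

Finally, $|1-\int g_0|\le Ne^{-\tau^2/2}$. Take $g=g_0+(1-\int g_0)I_{[b,b+1]}$. ∎

**Lemma 2.** *There is a function $G\ge0$ such that*

$$G\le C\tau^6\ \text{ on }[b,\infty),\qquad G\ge\exp(\kappa\tau^{3/2}-C\tau)\ \text{ on }[-B,0].$$

*Each of $G$ and $G\cdot\mathrm{sinc}$ has the form $\psi*\phi$, with $\psi$ real and $\|\psi\|_\infty\le\exp(\tau^2/2+C\tau)$.*

*Proof.* Let $v(x)=u(x/2)/4$, $A_1=A/4$ and $r=r_v$. Then $|v|\le A_1$, and $\mathrm{Re}\,\widehat v(t)=w_1(t):=(\tau^2/4-t^2)_+$. For $y>0$,

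$$1+\int_0^\infty e^{-yx}r(x)\,dx=\exp\Big\{\frac1\pi\int\frac{y\,w_1(t)}{y^2+t^2}\,dt\Big\}\ge\exp\Big(\frac{A_1}y-\frac{A_1\tau^2}{y^3}\Big).\tag{3}$$

For a constant $K$ to be chosen, put

$$s=\sqrt b-K\tau^{-1/2},\qquad y=\sqrt{A_1}/s,\qquad J=\{x\ge0:|\sqrt x-s|\le K\tau^{-1/2}\}.$$

Then $J\subset[0,b]$, $y\asymp\tau^{3/2}$ and $A_1\tau^2/y^3\le C\sqrt\tau$. By (2),

$$e^{-yx}|r(x)|\le A_1\exp\{A_1/y-y(\sqrt x-s)^2\}.$$

The complement of $J$ therefore contributes at most $CA_1\exp(A_1/y-cK^2\sqrt\tau)$ to the integral in (3). These constants do not depend on $K$. Fixing $K$ large gives

$$\int_Je^{-yx}|r(x)|\,dx\ge\tfrac12\exp(A_1/y-C\sqrt\tau).$$

On $J$ we have $yx\ge yb-C\tau$. Also, $A_1/y+yb\ge2\sqrt{A_1b}=\kappa\tau^{3/2}/2$. The Cauchy–Schwarz inequality now yields

$$\int_0^br^2\ge\exp(\kappa\tau^{3/2}-C\tau).\tag{4}$$

Let $r_0$ be the real function with Fourier transform $\widehat r\,I_{[-\tau/2,\tau/2]}$. Outside that interval $\widehat v$ is purely imaginary, so $|\widehat r|\le|\widehat v|$ there. Hence $\|r-r_0\|_2\le C\tau^3$. Define

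$$G(\mu)=\int_{-B-\mu}^{b-\mu}r_0(x)^2dx .$$

For $\mu\ge b$, the range of integration lies in $(-\infty,0]$, where $r$ vanishes. This gives the upper bound. For $-B\le\mu\le0$, the range contains $[0,b]$, and (4) gives the lower bound.

Since $|\widehat{r_0}(t)|\le2\exp(\tau^2/4-t^2)$,

$$|\widehat G(t)|\le Ce^{\tau^2/2}\int e^{-z^2-(t-z)^2}dz\le Ce^{(\tau^2-t^2)/2}.$$

Also, $\widehat G$ vanishes outside $[-\tau,\tau]$. Inverting $\widehat G(t)e^{t^2/2}$ gives the required $\psi$.

Multiplication by sinc averages $\widehat G$ over shifts in $[-1,1]$. The resulting transform vanishes outside $[-\tau-1,\tau+1]$ and is bounded by $Ce^{\tau+(\tau^2-t^2)/2}$. The same inversion applies. ∎

The next two lemmas play the corresponding roles in case 3.

**Lemma 3.** *Let $E=C\tau^3e^{b\tau}$. There is a real function $g$ supported on $[b,\infty)$ such that, with $\check g(x)=g(-x)$,*

$$\int g=1,\qquad\|g\|_1\le E,\qquad\|(g-\check g)*\phi\|_*\le Ee^{-\tau^2/2},\qquad\|g*\phi-\phi\|_1\le C/\tau.$$

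*Proof.* Let $J_1$ be the Bessel function of order one. For $\beta>0$, the measure

$$\gamma_\beta=\delta_\beta-\beta\tau\,\frac{J_1(\tau\sqrt{x^2-\beta^2})}{\sqrt{x^2-\beta^2}}\,I(x>\beta)\,dx$$

has Laplace transform $\exp(-\beta\sqrt{z^2+\tau^2})$ for $\mathrm{Re}\,z>0$ (Abramowitz and Stegun 1964, Section 29.3). Since $|J_1(x)|\le C\min(x,x^{-1/2})$, its total variation is at most $C\tau^2$ for $b\le\beta\le b+2$. Its Fourier transform is $e^{-\beta\zeta}$, where $\zeta^2=\tau^2-t^2$. Here $\zeta$ is nonnegative for $|t|\le\tau$ and purely imaginary otherwise.

Let $p(\beta)=\beta^{-1}(I_{[b,b+1]}-I_{(b+1,b+2]})(\beta)$, and put

$$Z=\int p(\beta)e^{-\beta\tau}d\beta\asymp\tau^{-1}e^{-b\tau},\qquad g=Z^{-1}\int p(\beta)\gamma_\beta\,d\beta.$$

This measure has a density, and it satisfies the first two assertions. We have $|\widehat g|\le C/Z$. Because $\int\beta p(\beta)\,d\beta=0$,

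$$|\widehat g\,'(t)|=\Big|\frac t{Z\zeta}\int\beta p(\beta)(e^{-\beta\zeta}-1)\,d\beta\Big|\le C|t|/Z.$$

The transform of $g-\check g$ is $2i\,\mathrm{Im}\,\widehat g$, which vanishes on $[-\tau,\tau]$. The third assertion now follows from (1).

For $|t|\le\tau/2$, use $0\le\tau-\zeta\le t^2/\tau$ and $\int|p(\beta)|e^{-\beta\tau}d\beta\le2Z$ to obtain

$$|\widehat g-1|+|\widehat g\,'|\le C\tau^{-1}(1+t^2)e^{(b+2)t^2/\tau}.$$

For $|t|>\tau/2$, the earlier bounds multiplied by $e^{-t^2/2}$ are negligible. Another application of (1) proves the last assertion. ∎

**Lemma 4.** *For every measurable $\psi$ with $|\psi|\le1$ and each $k=\pm1$, there is a function $\psi^{[k]}$ with $\|\psi^{[k]}\|_\infty\le\exp(\tau^2/2-b\tau)$ such that*

$$\big|(\psi^{[k]}*\phi)(\mu)-(\psi*\phi)(\mu)I(k\mu\ge b)\big|\le\exp(-b\tau+C\sqrt\tau)$$

*whenever $\mu=0$ or $|\mu|\ge b$.*

*Proof.* By reflection, take $k=1$. Put $K=2\sqrt{b\tau}$ and $s=\tau-2b-K-3$. We use the square of a classical band-limited window:

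$$p(x)=\frac{\sin^2\{(s/2)\sqrt{x^2-b^2}\}}{x^2-b^2},\qquad S(x)=\frac{\int_{-\infty}^xp}{\int p}-\frac{p(x)}{2p(0)}.$$

The function $p$ is entire of exponential type $s$. On the real line it is even, nonnegative and maximal at zero. On $\{|x|\ge b\}$, its supremum and its integral are at most $Cs^2$. On $\{|x|\le1/s\}$, it is at least $ce^{bs}$. Hence $|S|\le1$, $S(0)=0$, and

$$|S(x)-I(x>0)|\le Cs^3e^{-bs}\qquad(|x|\ge b).$$

By the Paley–Wiener theorem, the spectrum of $S$ lies in $[-s,s]$.

Let $\Lambda_a$ equal one on $[-a,a]$, vanish outside $[-a-1,a+1]$, and be linear in between. Define $\phi_K$ and $\varphi$ by

$$\widehat{\phi_K}=e^{-t^2/2}\Lambda_K,\qquad\widehat\varphi=e^{t^2/2}\Lambda_{\tau-2b-1}.$$

By (1), $\|\phi-\phi_K\|_1\le CKe^{-2b\tau}$ and $\|\varphi\|_1\le C\tau^2e^{(\tau-2b)^2/2}$.

The bounded function $F=S\cdot(\psi*\phi_K)$ has spectrum in $\{|t|\le\tau-2b-2\}$. Therefore $\psi^{[1]}=F*\varphi$ satisfies $\psi^{[1]}*\phi=F$, and both bounds follow. ∎

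### A.2 Reduction to Two Parameter Values

Write $e(d)=\mathrm{EFD}(d)/m$ and $V=\mathrm{EFD}^*/m$. Let $q_{ik}$ be the density of $X_{-i}=(X_j)_{j\ne i}$ given $\theta_i=k$. The density of $X$ given $\theta_i=k$ is then $q_{ik}(x_{-i})f_k(x_i)$. Changing the value of $\theta_i$ changes two transition factors and one normalizing probability, so (A1) gives

$$q_{ik}\le\eta^{-3}q_{il}\qquad\text{for all }i,k,l.\tag{5}$$

Primes will denote quantities under a second parameter $\vartheta'$.

**Lemma 5.** *We have $V\ge c$ uniformly on $\Theta$. Moreover, suppose that $\vartheta,\vartheta'\in\Theta$ and $\varepsilon>0$ depend on $m$, with $\varepsilon\to0$ and*

$$\max_i\|q'_{i1}-q_{i1}\|_1+\|f_1'-f_1-\varepsilon(\phi-f_1)\|_1=o(\varepsilon).\tag{6}$$

*Then, for large $m$, every rule $d$ satisfies $\max\{\ell(d,\vartheta),\ell(d,\vartheta')\}\ge c\varepsilon$.*

*Proof.* Fix $\vartheta$. As a function of the two levels, the oracle value divided by $m$ is convex and nonincreasing. It lies in $[0,1]$ when the levels are at least $\alpha_k-\eta$. It therefore has a subgradient $(-\lambda_1,-\lambda_{-1})$ at $(\alpha_1,\alpha_{-1})$, with $0\le\lambda_k\le1/\eta$. Thus every rule satisfies

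$$\Gamma(d):=e(d)-V+\sum_{k=\pm1}\lambda_k\{\mathrm{mMDR}_k(d)-\alpha_k\}\ge0,$$

and the infimum of $\Gamma$ over feasible rules is zero.

Put $\lambda_0=\pi_0$ and $S_{ik}(x)=\lambda_kq_{ik}(x_{-i})f_k(x_i)$. Then $\Gamma(d)$ equals a constant minus $m^{-1}\sum_i\int S_{i,d_i}$. Since its infimum is zero,

$$\Gamma(d)=\frac1m\sum_i\int\big(\max_kS_{ik}-S_{i,d_i}\big)\,dx.\tag{7}$$

Here and below, integrals are also averaged over any randomization.

Choose $K>0$ with $\Phi(B-K)\le\eta/2$. By (A3), every feasible rule satisfies

$$\frac1m\sum_iP(d_i=1,\ X_i\le K\mid\theta_i=1)\ge\eta/2.$$

For $x_i\le K$ we have $f_1(x_i)\le e^{K^2/2}\phi(x_i)$. By (5), $S_{i0}\ge c_1q_{i1}f_1$ there, for a constant $c_1>0$. Every feasible rule therefore has

$$e(d)\ge c_1\eta/2,\qquad\Gamma(d)\ge(c_1-\lambda_1)_+\,\eta/2.$$

It follows that $V\ge c$ and $\lambda_1\ge c_1$. By symmetry, $\lambda_{-1}\ge c_1$.

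Now consider $\log\{S_{i1}/\max(S_{i0},S_{i,-1})\}$ as a function of $x_i$. By (A2), it increases with slope at least $b$. Its value at zero is bounded, by (5), (A3) and the bounds on $\lambda_k$. It therefore has a unique zero $t_i=t_i(x_{-i})$, with $|t_i|\le C$.

Let $0<s\le1$. Suppose that $I(d_i=1)\ne I(x_i>t_i)$ and $|x_i-t_i|\ge s$. Then the integrand in (7) is at least

$$(1-e^{-bs})\max_kS_{ik}\ge cs\,q_{i1}(f_1+\phi).$$

The strip $|x_i-t_i|<s$ has mass at most $2s$ under $q_{i1}(f_1+\phi)$. Consequently,

$$\frac1m\sum_i\int I(d_i=1)\,q_{i1}(f_1-\phi)\,dx\ge\min_{|t|\le C}\{\Phi(t)-\Phi(t-b)\}-2s-\frac{C\,\Gamma(d)}s.\tag{8}$$

Let $\ell$ be the larger of the two losses. We may assume $\ell\le\varepsilon$. Then $\Gamma(d)\le C\ell\to0$, so for a small fixed $s$ the right side of (8) is at least some $c_2>0$.

The inequalities $\Gamma(d)\ge0$ and $\lambda_1\ge c_1$ also give $\mathrm{mMDR}_1(d)\ge\alpha_1-C\ell$. By (6) and (8),

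$$\alpha_1+\ell\ \ge\ \mathrm{mMDR}'_1(d)\ \ge\ \mathrm{mMDR}_1(d)+c_2\varepsilon-o(\varepsilon)\ \ge\ \alpha_1-C\ell+c_2\varepsilon-o(\varepsilon).$$

This proves the lemma. ∎

For possibly signed functions $F=(F_0,F_1,F_{-1})$, define

$$q_i[F](x_{-i})=\mathrm E\Big\{\prod_{j\ne i}F_{\theta_j}(x_j)\ \Big|\ \theta_i=1\Big\}.$$

In particular, $q_{i1}=q_i[f]$. The next lemma measures each perturbation against the sum of all three emission densities, which is what allows us to reach the sharp constant.

**Lemma 6.** *Assume (A1). Suppose that $\int\Delta_k=0$ for all $k$, and that*

$$\chi^2:=\sum_k\int\frac{\Delta_k^2}{f_0+f_1+f_{-1}}\le\frac1m.$$

*Then $\|q_i[f+\Delta]-q_i[f]\|_1\le C\sqrt m\,\chi$ for every $i$.*

*Proof.* Let every row of $\Pi$ equal the stationary distribution, and put $\gamma=\eta/2$. Then

$$\mathcal T=\{(1-\gamma)I+\gamma\Pi\}\cdot\frac{\mathcal T-\gamma\Pi}{1-\gamma}.$$

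Both factors are stochastic matrices with entries bounded below. We can therefore insert an auxiliary state $s_j$ between $\theta_j$ and $\theta_{j+1}$, for $j=0,\dots,m$, in the stationary two-sided chain. Given $s=(s_j)$, the $\theta_j$ are independent, and $P(\theta_j=k\mid s)\ge c$.

Put $p_j=\sum_kP(\theta_j=k\mid s)f_k$ and $z_j=\sum_kP(\theta_j=k\mid s)\Delta_k$. Then $\int z_j=0$ and $\int z_j^2/p_j\le C\chi^2$. By the Cauchy–Schwarz inequality,

$$\Big\|\prod_{j\neq i}(p_j+z_j)-\prod_{j\neq i}p_j\Big\|_1^2\le\prod_{j\ne i}\Big(1+\int z_j^2/p_j\Big)-1\le Cm\chi^2.$$

Averaging over $s$ given $\theta_i=1$ completes the proof. ∎

### A.3 The Lower Bounds in Theorem 1

**Step 1: deforming the chain.** Since $\mathcal T^\circ$ is singular, write $a^\circ_{kl}=\mathbf u_k^\top\mathbf v_l$ with $\mathbf u_k,\mathbf v_l\in\mathbb R^2$. Put

$$\bar{\mathbf u}=\sum_k\pi_k\mathbf u_k,\qquad\bar{\mathbf v}=\sum_l\mathbf v_l,\qquad M_k=\mathbf v_k\mathbf u_k^\top,\qquad M_F(x)=\sum_kF_k(x)M_k.$$

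We have $\bar{\mathbf u}^\top\mathbf v_l=\pi_l$ and $\mathbf u_k^\top\bar{\mathbf v}=1$. Hence

$$q_i[F]=\bar{\mathbf u}^\top M_F(x_1)\cdots M_F(x_{i-1})\,\frac{M_1}{\pi_1}\,M_F(x_{i+1})\cdots M_F(x_m)\,\bar{\mathbf v}.\tag{9}$$

For small $\varepsilon>0$, we choose $\varepsilon_1=\varepsilon$ and $\varepsilon_{-1}=O(\varepsilon)$ so that

$$M_0'=M_0-\varepsilon_1M_1-\varepsilon_{-1}M_{-1}$$

has rank one.

In case 2, the identities $\det M_k=0$ give

$$\det M_0'=-D_1\varepsilon_1-D_{-1}\varepsilon_{-1}+D\varepsilon_1\varepsilon_{-1}$$

for some constants $D_1,D_{-1},D$. If $D_{-1}\ne0$, take $\varepsilon_{-1}=-\varepsilon D_1/(D_{-1}-\varepsilon D)$. If $D_1=D_{-1}=0$, take $\varepsilon_{-1}=0$. The remaining possibility reduces to the first by interchanging the two directions.

In case 3, take $\mathbf u_0=(1,0)^\top$, $\mathbf u_{\pm1}=(0,1)^\top$ and $\mathbf v_l=(a^\circ_{0l},a^\circ_{1l})^\top$. Then $M_{-1}=(\pi_{-1}/\pi_1)M_1$. The choice $\varepsilon_{-1}=-\varepsilon\pi_1/\pi_{-1}$ gives $M_0'=M_0$.

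In both cases, set

$$\mathbf u_k'=\mathbf u_k,\quad\mathbf v_k'=(1+\varepsilon_k)\mathbf v_k\quad(k=\pm1),\qquad\mathbf v_0'=M_0'\bar{\mathbf v},\quad\mathbf u_0'=\frac{M_0'^\top\bar{\mathbf u}}{\bar{\mathbf u}^\top M_0'\bar{\mathbf v}}.$$

Since $M_0'$ has rank one, it equals $\mathbf v_0'\mathbf u_0'^\top$. With $M_k'=\mathbf v_k'\mathbf u_k'^\top$, we have $\sum_kM_k'=\sum_kM_k$. Also, $\mathbf u_k'^\top\bar{\mathbf v}=1$ for every $k$.

Define $a_{kl}'=\mathbf u_k'^\top\mathbf v_l'$ and $\pi_l'=\bar{\mathbf u}^\top\mathbf v_l'$. Multiplying the identity $\sum M_k'=\sum M_k$ by $\bar{\mathbf v}$ on the right, or by $\bar{\mathbf u}^\top$ on the left, gives

$$\sum_l\mathbf v_l'=\bar{\mathbf v},\qquad\sum_k\pi_k'\mathbf u_k'=\bar{\mathbf u}.$$

Thus $\mathcal T'=(a'_{kl})=\mathcal T^\circ+O(\varepsilon)$ is a transition matrix with stationary distribution $\pi'$. Formula (9) holds for this chain with the same $\bar{\mathbf u}$ and $\bar{\mathbf v}$, and $M_1'/\pi_1'=M_1/\pi_1$.

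**Step 2: choosing the shift densities.** Take $g$ and $E$ from Lemma 1 in case 2, and from Lemma 3 in case 3, with

$$\tau=\begin{cases}\sqrt{\log m}+2\kappa(\log m)^{1/4}&\text{in case 2},\\ \sqrt{\log m}+2b&\text{in case 3}.\end{cases}$$

In both cases $\sqrt m\,Ee^{-\tau^2/2}\to0$. Put $\varepsilon=1/(\tau E)$ and $g_k(\mu)=g(k\mu)$ for $k=\pm1$. For a small fixed $\gamma>0$, define

$$h_k=(1-2\gamma)h_k^\circ+\gamma\,\frac b{\mu^2}I(k\mu\ge b)+\gamma\frac{|g_k|}{\|g\|_1},\qquad h_k'=\frac{h_k+\varepsilon_kg_k}{1+\varepsilon_k}.$$

Choose $\gamma$ so that $h_k$ satisfies (A3) with a fixed positive margin. Since $|\varepsilon_k|\,\|g\|_1=O(1/\tau)$, each $h_k'$ is a probability density, and $\|h_k'-h_k\|_1\to0$. Therefore $\vartheta=(\mathcal T^\circ,h_1,h_{-1})$ and $\vartheta'=(\mathcal T',h_1',h_{-1}')$ both belong to $\Theta(\mathcal T^\circ,\rho)$ for large $m$.

**Step 3: comparing the models.** By construction,

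$$\sum_kf_k'M_k'=\sum_kf_kM_k+\sum_{k=\pm1}\varepsilon_k(g_k*\phi-\phi)M_k.$$

By (9), $q'_{i1}=q_i[f+\Delta]$, where the right side uses the original chain. Here $\Delta_0=0$, and:

* in case 2, $\Delta_k=\varepsilon_k(g_k*\phi-\phi)$ for $k=\pm1$;
* in case 3, $\Delta_1=\varepsilon(g_1-g_{-1})*\phi$ and $\Delta_{-1}=0$.

The second component of $h_k$ ensures that $f_1(x)+f_{-1}(x)\ge c/(1+x^2)$. Lemmas 1 and 3 then give $\chi\le C\varepsilon Ee^{-\tau^2/2}$. By Lemma 6, $\max_i\|q_{i1}'-q_{i1}\|_1=o(\varepsilon)$.

Moreover, $f_1'=(f_1+\varepsilon g*\phi)/(1+\varepsilon)$ and $\|g*\phi-\phi\|_1\to0$. Thus (6) holds, and Lemma 5 gives $\mathcal R_m\ge c\varepsilon$. Finally,

$$\log\varepsilon=\begin{cases}-\kappa(\log m)^{3/4}+O\{(\log m)^{1/2}\}&\text{in case 2},\\ -b(\log m)^{1/2}+O(\log\log m)&\text{in case 3}.\end{cases}$$

These are the required lower bounds. ∎

### A.4 Recovering the Parameters from Three Consecutive Streams

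From now on $\tau=\sqrt{\log m}$, so that $\delta e^{\tau^2/2}=R$. In cases 1, 2 and 3 respectively, let

$$r_m=C\delta,\qquad r_m=\exp(-\kappa\tau^{3/2}+C\tau),\qquad r_m=\exp(-b\tau+C\sqrt\tau).$$

**Lemma 7.** *Let $\vartheta\in\Theta(\mathcal T^\circ,\rho)$, with $\rho$ small, and let $\vartheta'\in\Theta$. Suppose that the two expectations of $\psi_1(X_1)\psi_2(X_2)\psi_3(X_3)$ differ by at most $2\delta$ for all $\psi_1,\psi_2,\psi_3\in\mathcal A$. Then, for all states $k,l$ and all $\psi\in\mathcal A_0$,*

$$|\pi_k-\pi_k'|+|a_{kl}-a_{kl}'|+\Big|\int\psi(f_k-f_k')\Big|\le Cr_m.$$

*With the rate of case 3, this holds for all $\vartheta\in\Theta$.*

*Proof.* Let $\chi_j(z)=I(jz>K_0)$ for $j=\pm1$. Consider the $2\times2$ matrix with entries $\int\chi_j(f_k-f_0)$, for $j,k=\pm1$. Its diagonal entries are at least $2\Phi(-K_0)$. Its other entries are at most $\Phi(-K_0)$ in absolute value. Its inverse is therefore uniformly bounded.

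Hence there are linear combinations $\xi_0,\xi_1,\xi_{-1}$ of $1,\chi_1,\chi_{-1}$, with bounded coefficients depending on $\vartheta$, such that

$$\int\xi_jf_k=I(j=k).$$

It suffices to prove the bound on $\int\psi(f_k-f_k')$. Indeed, the expectation of $\xi_j(X_1)\xi_l(X_2)$ is $\pi_ja_{jl}$ under $\vartheta$, and is then $\pi_j'a_{jl}'+O(r_m)$ under $\vartheta'$. Summation over $l$ and division give the other two bounds.

*Case 1.* Since $\mathcal T^{-1}$ is bounded, there are bounded linear combinations $\xi_j^\pm$ of the $\xi$'s with

$$\mathrm E\{\xi_j^-(X_1)I(\theta_2=k)\}=\mathrm E\{\xi_j^+(X_3)\mid\theta_2=k\}=I(j=k).$$

Put $P_{jk}=\mathrm E'\{\xi_j^-(X_1)I(\theta_2=k)\}$ and $Q_{kl}=\mathrm E'\{\xi_l^+(X_3)\mid\theta_2=k\}$. Let $D_\psi$ be the diagonal matrix with entries $\int\psi f_k$. The hypothesis gives

$$D_\psi=PD'_\psi Q+O(\delta).$$

Both $P$ and $Q$ are bounded. Taking $\psi=1$ shows that $|\det P|\ge c$ and $Q=P^{-1}+O(\delta)$. Consequently,

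$$P_{jk}\int\psi(f_j-f_k')=O(\delta).$$

The determinant bound provides a permutation $\sigma$ with $|P_{j,\sigma(j)}|\ge c$ for all $j$. Take $\psi=\chi_j$ for $j=\pm1$. We have $\int\chi_jf_j\ge3\Phi(-K_0)$, whereas $\int\chi_jf_k'\le\Phi(-K_0)$ for $k\ne j$. Thus $\sigma$ is the identity, which proves the bound.

*Case 2.* The arrays $(\pi_ja_{jk}a_{kl})_{j,l}$, for $k=\pm1$, are linearly independent at $\mathcal T^\circ$, and uniformly so nearby. There is therefore a linear combination $W$ of the products $\xi_j(X_1)\xi_l(X_3)$, with bounded coefficients, such that

$$\omega_k:=\mathrm E\{WI(\theta_2=k)\}\quad\text{satisfies}\quad\omega_1=1,\quad\omega_{-1}=0.$$

Define $\omega_k'$ using the same $W$. By conditional independence,

$$\sum_k\omega_k\int\psi f_k-\sum_k\omega_k'\int\psi f_k'=O(\delta),\qquad\psi\in\mathcal A.\tag{10}$$

Apply (10) to the two functions of Lemma 2, and undo their normalization. The terms with $k=1$ are $O(\tau^6)$. For both $F=G$ and $F=G\cdot\mathrm{sinc}$, we obtain

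$$\Big|(\omega_0-\omega_0')G(0)-\omega_{-1}'\int Fh_{-1}'\Big|\le e^{C\tau}.\tag{11}$$

Subtract the two relations. Since $G\ge0$, and $1-\mathrm{sinc}\ge c$ on $(-\infty,-b]$,

$$|\omega_{-1}'|\int Gh_{-1}'\le e^{C\tau}.$$

Then (11) also gives $|\omega_0-\omega_0'|\,G(0)\le e^{C\tau}$. By Lemma 2 and (A3),

$$|\omega_{-1}'|+|\omega_0-\omega_0'|\le Cr_m.$$

Taking $\psi=1$ in (10) gives $|\omega_1'-1|\le Cr_m$. Equation (10) now gives the bound for $f_1$. Reflection gives the bound for $f_{-1}$.

*Case 3, and arbitrary $\vartheta\in\Theta$.* By Lemma 4,

$$\mathrm E\,\psi^{[k]}(X_1)=\pi_k\int\psi f_k+O(r_m),$$

and the same holds under $\vartheta'$. The two expectations differ by at most $2Re^{-b\tau}$. Take $\psi=1$ first, and then divide by $\pi_k\ge\eta$ for general $\psi$. ∎

### A.5 Proof of Theorem 2 and of the Upper Bounds in Theorem 1

**Step 1: coverage.** We use the following inequality of Glynn and Ormoneit (2002). Suppose that the $j$-step kernel of a Markov chain dominates $\lambda$ times a fixed probability measure. Let $S_n$ be the sum of $n$ successive values of a function bounded by one. Then, for $nt>2j/\lambda$,

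$$P(S_n-\mathrm ES_n\ge nt)\le\exp\Big\{-\frac{\lambda^2(nt-2j/\lambda)^2}{2nj^2}\Big\}.$$

The chain of three consecutive pairs $(\theta_i,X_i)$ satisfies the hypothesis with $j=3$ and $\lambda=\eta$. Each average in the procedure is therefore within $\delta/2$ of its expectation, except with probability $2e^{-cR^2}$. A union bound gives $P(\vartheta\notin\mathcal C)\le1/m$ for each half, uniformly over $\Theta$.

**Step 2: validity.** Consider a stream $i$ to which a fitted rule is applied. Its window is at least $L$ positions from the half used for fitting. By (A1), the joint law of that half and of $(\theta_i,\text{window})$ is within $(1-\eta)^L$ in total variation of the product of their laws. Hence, for large $m$,

$$P(\widehat d_i\ne k\mid\theta_i=k)\le\alpha_k-\frac2m+\frac1m+\frac{(1-\eta)^L}\eta\le\alpha_k.$$

The sign rule satisfies the same bound. This proves the first assertion of Theorem 2.

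**Step 3: a nearly optimal window rule.** We first recall the forgetting argument for HMMs (Cappé et al. 2005). Condition on the unclipped window and on $\theta_{i+L}$. The forward transition probabilities then have the form

$$\frac{a_{kl}\beta_l}{\sum_ja_{kj}\beta_j}\ge\eta\,\frac{\beta_l}{\sum_j\beta_j}$$

for some nonnegative weights $\beta_l$. Changing $\theta_{i-L}$ therefore changes the conditional law of $\theta_i$ by at most $(1-\eta)^L$. The same argument applies backward.

The posteriors of $\theta_i$ given the window and given all of $X$ are both averages over the two end states. They therefore differ by at most $2(1-\eta)^L$ in total variation.

Take a rule $d$ that is feasible under $\vartheta$ and has $e(d)\le V+1/m$. Construct a window rule $D$, depending on $\vartheta$, as follows.

1. Replace each clipped value $kR$, for $k=\pm1$, by a draw from $f_k$ conditioned on $kx>R$.
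2. Choose $i$ uniformly from $\{L+1,\dots,m-L\}$, and regard the window as centered at $i$.
3. Simulate the other observations from their conditional law given the window, and return $d_i$.

For every state, clipping followed by the first operation changes the emission law by at most $2\Phi(-R)$. Together with the forgetting bound, this shows that $D$ has false discovery probability at most $V+CL/m$. Its miss probabilities are at most $\alpha_k+CL/m$.

**Step 4: efficiency.** Suppose that $\vartheta\in\mathcal C$. Then Lemma 7 applies to every $\vartheta'\in\mathcal C$. Any normal location mixture $f$ has derivative bounded by one, and Fourier inversion gives

$$f(x)=\frac R\pi\int\mathrm{sinc}\{R(z-x)\}f(z)\,dz+O(e^{-R^2/2}).$$

Thus $|f_k-f_k'|\le CRr_m$ on $[-R,R]$. The two tail probabilities also differ by $O(r_m)$. The clipped emission laws therefore differ by at most $CR^2r_m$ in total variation. It follows that the error probabilities of any window rule under $\vartheta$ and $\vartheta'$ differ by at most $CLR^2r_m$.

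Modify $D$ by using the sign rule with probability $C'LR^2r_m$, where $C'$ is a large constant. The sign rule has margin $\eta$ throughout $\Theta$, so this mixture is a candidate in Step 3 of the procedure. Its false discovery probability is at most $V+CLR^2r_m$ throughout $\mathcal C$. The selected rule therefore satisfies the same bound under $\vartheta$.

Failure of coverage, dependence between the halves, and the $O(L)$ remaining streams together contribute $O(L/m)$. Since $V\ge c$ by Lemma 5,

$$\ell(\widehat d,\vartheta)\le C(\log m)^4\,r_m .$$

This proves Theorem 2 and completes the proof of Theorem 1. ∎

### A.6 Proof of Proposition 1

By Subsection A.5, it suffices to prove Lemma 7 with $r_m=C\delta$ when $\mathcal T=\mathcal T'=\mathcal T^\circ$.

Since $\mathcal T^\circ$ has rank two, we can write $\pi_ka_{kl}=\pi_k\pi_l+x_ky_l$ with nonzero vectors $x,y$. Let $\boldsymbol\pi=(\pi_k)_k$ and $F_\psi=(\int\psi f_k)_k$. Case 2 of Lemma 7 already gives $F'_\psi-F_\psi=o(1)$. The first and second moments give

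$$\boldsymbol\pi^\top(F'_\psi-F_\psi)=O(\delta),\qquad(x^\top F'_\psi)(y^\top F'_{\tilde\psi})=(x^\top F_\psi)(y^\top F_{\tilde\psi})+O(\delta).$$

Substituting suitable functions $\xi_l$ for $\tilde\psi$ and for $\psi$, we find a number $s=1+o(1)$ such that

$$x^\top F'_\psi=s\,x^\top F_\psi+O(\delta),\qquad y^\top F'_\psi=s^{-1}y^\top F_\psi+O(\delta).$$

Because $\mathcal T^\circ$ is not sign-blind, at least one of $(x_1,x_{-1})$ and $(y_1,y_{-1})$ is not proportional to $(\pi_1,\pi_{-1})$. By symmetry, suppose it is the first. Let $z$ satisfy $z_0=0$, $\boldsymbol\pi^\top z=0$ and $x^\top z=1$. The null coordinates of $F_\psi$ and $F'_\psi$ agree, so

$$F'_\psi-F_\psi=(s-1)(x^\top F_\psi)\,z+O(\delta).\tag{12}$$

Multiply by $y^\top$, and let $\psi$ range over the $\xi_k$. This gives

$$(s-1)\{y+s(y^\top z)x\}=O(\delta).$$

The vector $y+(y^\top z)x$ is nonzero. Otherwise its inner product with $z$ would give $y^\top z=0$, and hence $y=0$. Since $s\to1$, we conclude that $s-1=O(\delta)$. Equation (12) completes the proof. ∎
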